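# LOCAL INVERSION AND DUALITY GAPS IN INFINITE NON-LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Programmes which evolve in continuous time are often posed in spaces, such as $L_1$ and $C[0,1]$, that are not reflexive. It is therefore desirable to know in which Banach spaces a duality theory based on derivatives can operate.

Hanson [1] carried the dual programme of Wolfe [2] over to Banach spaces. His converse theorem recovers a primal solution from a dual one, assuming that the Lagrangian is continuously Fréchet differentiable and that its derivative can be inverted continuously. We consider the local form of the second hypothesis, in which the inverse is defined on a ball rather than on a cone. In this form Gâteaux differentiability is enough (Theorem 1), and our purpose is to determine exactly how many spaces are gained. It will be shown that a Banach space carries a continuous concave real function of the kind on the left if and only if it belongs to the class on the right.

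| Differentiability | Local inversion of the derivative | Class of spaces |
|---|---|---|
| Fréchet | arbitrary, or continuous | reflexive spaces |
| Gâteaux | arbitrary, or continuous | subspaces of weakly compactly generated spaces |
| Gâteaux | uniformly continuous, or Lipschitz | subspaces of Hilbert generated spaces |

The first two lines also limit the equality of primal and dual values. Outside the stated class, *every* objective of the stated smoothness which has a strong maximum has a positive duality gap under some single linear constraint. Inside the class there is such an objective for which no single linear constraint produces a gap.

The closest earlier results concern norms. Acosta and Ruiz Galán [3] for separable spaces, and Jiménez Sevilla and Moreno [4] in general, proved that a Fréchet smooth space is reflexive if its norm-attaining functionals have non-empty interior. The first line of the table is essentially a version of their theorem for concave functions. Separable examples in [3] show that Gâteaux smoothness does not suffice. Theorem 5 identifies all the spaces in which such a Gâteaux smooth norm exists.

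The second and third lines appear to be new. They depend on structure theorems from [5], [6] and [7], quoted in Section 2. The gaps are obtained by running the argument of James [8] and Pryce [9] for a whole interval of multipliers at once. An account of that argument, including versions for convex functions, is given by Moors and White [10].

## 2. Notation and definitions

Throughout, $X\neq\{0\}$ is a real Banach space, $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$, and subspaces are closed. Topological terms refer to the norm unless otherwise stated.

An *objective* is a continuous, concave, Gâteaux differentiable function $f:X\to\mathbb R$. We write $F=-f$ and

$$\varphi(p)=\sup_{x\in X}\{\langle p,x\rangle-F(x)\},\qquad p\in X^*. \tag{1}$$

The supremum is attained at $x$ if and only if $F'(x)=p$. The objective has a *strong maximum* at $x_0$ if every maximising sequence converges to $x_0$.

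A *local inversion* for $f$ at $x_0$ is a map $\sigma$ from an open ball centred at $F'(x_0)$ into $X$, such that $F'(\sigma(p))=p$ and $\sigma(F'(x_0))=x_0$. It is necessarily one-to-one. On its domain, (1) gives

$$\langle q-p,\sigma(p)\rangle\le\varphi(q)-\varphi(p)\le\langle q-p,\sigma(q)\rangle. \tag{2}$$

Thus if $\sigma$ is continuous, it is the Fréchet derivative of $\varphi$.

A space is *weakly compactly generated* (WCG) if it is the closed span of a weakly compact set. It is *Hilbert generated* if it contains a dense continuous linear image of a Hilbert space. For bounded $A\subset X$ put

$$\operatorname{wk}(A)=\sup\{\operatorname{dist}(\xi,X):\ \xi\text{ in the weak* closure of }A\text{ in }X^{**}\}.$$

Fix a free ultrafilter $\mathcal U$ on the positive integers. Put $\operatorname{swk}(A)=\operatorname{wk}(A^{\mathcal U})$, where $A^{\mathcal U}$ consists of the elements of the ultrapower $X^{\mathcal U}$ represented by sequences in $A$. Both quantities are monotone and positively homogeneous in $A$.

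The following known results will be used.

**(I)** (Fabian, Montesinos and Zizler [5].) $X$ is a subspace of a WCG space if and only if, for every $\varepsilon>0$, $B$ is a countable union of sets with $\operatorname{wk}\le\varepsilon$.

**(II)** (Grelier and Raja [7].) $X$ is a subspace of a Hilbert generated space if and only if, for every $\varepsilon>0$, $B$ is a countable union of sets with $\operatorname{swk}\le\varepsilon$.

**(III)** (Fabian, Godefroy, Montesinos and Zizler [6].) If $X$ is a subspace of a WCG space, there is a set $\Gamma\subset B$ with dense span which has, for every $\varepsilon>0$, a decomposition $\Gamma=\bigcup_n\Gamma_n^\varepsilon$ such that

$$\{\gamma\in\Gamma_n^\varepsilon:\ |\langle p,\gamma\rangle|>\varepsilon\}$$

is finite for all $n$ and all $p\in B^*$. If $X$ is a subspace of a Hilbert generated space, it can be arranged that this set has at most $n$ elements.

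## 3. The dual problem

Let $Z$ be a Banach space ordered by a closed convex cone, and let $g:X\to Z$ be continuous, concave and Gâteaux differentiable. The primal problem is to maximise the objective $f(x)$ subject to $g(x)\ge0$. With $\Phi(x,z^*)=f(x)+\langle z^*,g(x)\rangle$, the dual problem is

$$\text{minimise }\Phi(x,z^*)\quad\text{subject to}\quad\Phi_x'(x,z^*)=0,\quad z^*\ge0. \tag{3}$$

The *gap* is the dual infimum minus the primal supremum.

A vector objective is understood to have been composed with a positive functional, as in [1]. A restriction $x\ge0$ may be included in $g$. Elimination of its multiplier then turns (3) into Hanson's dual, in the version where the dual variable $x$ ranges over all of $X$.

**THEOREM 1.** *If $(x_0,z_0^*)$ solves (3), and $\Phi(\cdot,z_0^*)$ has a continuous local inversion at $x_0$, then $x_0$ solves the primal problem and the gap is zero.*

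**PROOF.** Fix $z^*\ge0$, and put $F_0=-\Phi(\cdot,z_0^*)$ and $F_1=-\Phi(\cdot,z^*)$. Let $\sigma$ be the inversion, which is defined near $F_0'(x_0)=0$. For large $L$ the convex $L$-Lipschitz function

$$G(x)=\inf_y\{F_1(y)+L\|x-y\|\}$$

agrees with $F_1$ near $x_0$. Denote conjugates, formed as in (1), by a star.

For small $s>0$ the function $F_0^*(p)+(sG)^*(-p)$ is weak* lower semicontinuous, finite somewhere, and infinite outside $sLB^*$. It therefore has a minimum at some $p_s\in sLB^*$. By (2), $F_0^*$ has derivative $x_s=\sigma(p_s)$ there. Hence $x_s$ is a subgradient of $(sG)^*$ at $-p_s$, and so $-p_s$ is a subgradient of $sG$ at $x_s$.

Since $x_s\to x_0$ as $s\to0$, we have $F_0'(x_s)+sF_1'(x_s)=0$ for small $s$. Thus $x_s$ and $z_s^*=(z_0^*+sz^*)/(1+s)$ are feasible in (3), and

$$\Phi(x_s,z_s^*)\ge\Phi(x_0,z_0^*)\ge\Phi(x_s,z_0^*).$$

Consequently $\langle z^*-z_0^*,g(x_s)\rangle\ge0$, and in the limit $\langle z^*-z_0^*,g(x_0)\rangle\ge0$. As $z^*\ge0$ was arbitrary, $\langle z_0^*,g(x_0)\rangle=0$ and $g(x_0)\ge0$. Every feasible $x$ now satisfies

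$$f(x)\le\Phi(x,z_0^*)\le\Phi(x_0,z_0^*)=f(x_0).\qquad\blacksquare$$

The hypothesis can hold in a non-reflexive space. On $L_1[0,1]$ the arc length $F(x)=\int(1+x^2)^{1/2}$ has the inversion $\sigma(p)=p(1-p^2)^{-1/2}$, which is Lipschitz for $\|p\|_\infty<\frac12$.

## 4. Obstructions to inversion and duality

In studying $F$ near $x_0$ we may replace it, for any $r>0$, by

$$r^{-1}\{F(x_0+x)-F(x_0)-\langle F'(x_0),x\rangle\}. \tag{4}$$

Then $F\ge0=F(0)$, $F'(0)=0$ and $\varphi\ge0=\varphi(0)$. Such an $F$ will be called *normalised*. A ball of radius $\rho$ about the original $F'(x_0)$ corresponds to a ball of radius $\rho/r$ about $0$. For normalised $F$ and each $\varepsilon>0$, Gâteaux differentiability at $0$ shows that the sets

$$A(n,\varepsilon)=\{x\in B:\ F(x/n)\le\varepsilon/n\},\qquad n=1,2,\dots, \tag{5}$$

cover $B$.

The first lemma is classical.

**LEMMA 1.** *If $A$ is bounded and $\operatorname{wk}(A)>\theta>0$, there are $x_n\in A$ and $v_m\in B^*$ such that*

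$$\langle v_m,x_n\rangle>\theta\quad(m\le n),\qquad\langle v_m,x_n\rangle=0\quad(m>n). \tag{6}$$

**PROOF.** Take $\xi$ in the weak* closure of $A$ with $\operatorname{dist}(\xi,X)>\theta$. The norm of $\xi$ on the annihilator of $x_1,\dots,x_{n-1}$ is its distance from their span. So some $v_n\in B^*$ vanishes at these points and has $\xi(v_n)>\theta$. Choose $x_n\in A$ which approximates $\xi$ sufficiently closely on $v_1,\dots,v_n$. ∎

**LEMMA 2.** *Let $F$ be normalised, with $\varphi$ bounded on $3B^*$. Let $A\subset B$, $\operatorname{wk}(A)>\theta>0$ and $0<\tau<1$. Suppose that, for some $t>0$,*

$$F(tx)\le t\tau\theta/2\quad\text{for all }x\in A.$$

*Then there is $a\in2B^*$ with $\sup_Aa\ge\theta$ such that the supremum defining $\varphi(\lambda a)$ is attained for no $\lambda\in[\tau,1]$.*

**PROOF.** Let $M>0$ bound $\varphi$ on $3B^*$, so that $F(x)\ge3\|x\|-M$. When $\|p\|\le2$, points with $\|x\|>M$ give negative values in (1). Hence $\varphi$ agrees on $2B^*$ with

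$$\psi(p)=\sup_{\|x\|\le M}\{\langle p,x\rangle-F(x)\},$$

which is convex and $M$-Lipschitz on $X^*$.

Take $x_n,v_m$ from Lemma 1. Let $E$ be the closed span and $C$ the closed convex hull of the $v_m$. Let $K$ be the intersection of the weak* closed convex hulls of the tails of $(v_m)$. It is a non-empty subset of $B^*$, and its elements vanish at every $x_n$. By (6),

$$\liminf_n\langle v-w,x_n\rangle\ge\theta\qquad(v\in C,\ w\in K). \tag{7}$$

Using the points $tx_n$ in (1), and writing $c=t\tau\theta/2$, we obtain

$$\psi(\lambda(v-w))\ge c\qquad(v\in C,\ w\in K,\ \tau\le\lambda\le1). \tag{8}$$

*Step 1.* We replace $(v_m)$ by a subsequence, and $K$ by the corresponding smaller set, so that

$$\psi(e-\beta w)\text{ is independent of }w\in K,\quad\text{for all }e\in E,\ \beta\in\mathbb R. \tag{9}$$

Consider one pair $(e,\beta)$ and a rational number $\alpha$. If $\psi(e-\beta w)>\alpha$ for some $w\in K$, there are $x\in MB$ and $\alpha'>\alpha$ with

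$$\langle e-\beta w,x\rangle-F(x)>\alpha'.$$

Infinitely many $v_m$ must then satisfy $\langle e-\beta v_m,x\rangle-F(x)\ge\alpha'$. On retaining only these, we have $\psi(e-\beta w)>\alpha$ throughout the new $K$. Thus this inequality can be made to hold either everywhere or nowhere on $K$, and that remains so for further subsequences.

A diagonal subsequence deals with all rational $\alpha$ and a countable dense set of pairs $(e,\beta)$. The continuity of $\psi$ gives (9). From now on $K$ is fixed.

*Step 2.* Choose $w\in K$. We find $y_m\in\operatorname{conv}\{v_j:j\ge m\}$ such that, if $C_n$ is the closed convex hull of $\{y_m:m\ge n\}$, then

$$\sup_{v,v'\in C_n}|\psi(e+\beta v)-\psi(e+\beta v')|\longrightarrow0 \tag{10}$$

uniformly for $(e,\beta)$ in each compact subset of $(E+\mathbb Rw)\times\mathbb R$.

For one pair put $H(v)=\psi(e+\beta v)$. The infima $l_n$ of $H$ over $\operatorname{conv}\{v_j:j\ge n\}$ increase to a finite limit $l$. Choose $y_m$ in the $m$th of these hulls with $H(y_m)\le l+1/m$. Convexity gives $l_n\le H\le l+1/n$ on $C_n$, which proves (10) for this pair.

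Repeat the operation on the new sequence, successively for a countable dense set of pairs, and take the diagonal sequence. The expressions in (10) are Lipschitz in $(e,\beta)$, uniformly in $n$. The convergence is therefore uniform on compact sets.

*Step 3.* Define $s_0=0$ and

$$s_n=s_{n-1}+2^{-n}(y_{k_n}-w).$$

Here $k_1<k_2<\cdots$ are chosen successively, by (10), so that for every $\lambda\in[\tau,1]$ the function

$$v\longmapsto\psi\big(\lambda s_{n-1}+\lambda2^{1-n}(v-w)\big)$$

has oscillation at most $c4^{-n}$ on $C_{k_n}$. Put $a=\lim s_n$. Then

$$a-s_n=2^{-n}(u_n-w),\qquad u_n=\sum_{j>n}2^{n-j}y_{k_j}\in C_{k_{n+1}}. \tag{11}$$

Comparison of the values at $v=y_{k_n}$ and $v=u_{n-1}$ gives

$$\psi(\lambda(2s_n-s_{n-1}))\le\psi(\lambda a)+c4^{-n}.$$

By convexity the numbers $d_n(\lambda)=\psi(\lambda a)-\psi(\lambda s_n)$ satisfy $2d_n\ge d_{n-1}-c4^{-n}$. Also $d_0\ge c$ by (8). Hence

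$$2^nd_n(\lambda)\ge c-c\sum_{j\ge1}2^{j-1}4^{-j}=c/2\qquad(\tau\le\lambda\le1). \tag{12}$$

*Step 4.* Keep the $k_n$, and in the definitions of $s_n$ and $a$ replace $w$ by a weak* cluster point of $(u_n)$, again denoted by $w$. This point lies in $K$. By (9) the numbers $d_n(\lambda)$ are unchanged, so (11) and (12) still hold. The points $a$ and $s_n$ lie in $2B^*$, and $\sup_Aa\ge\theta$ by (7).

If the supremum defining $\varphi(\lambda a)$ were attained at $x$, with $\tau\le\lambda\le1$, then for every $n$

$$c/2\le2^nd_n(\lambda)\le2^n\lambda\langle a-s_n,x\rangle=\lambda\langle u_n-w,x\rangle.$$

This is impossible, since $w$ is a weak* cluster point of $(u_n)$. ∎

**THEOREM 2.** *Let $f$ be an objective on $X$, and let $x_0\in X$. Suppose that either*

(A) *$X$ is not a subspace of a WCG space, or*

(B) *$X$ is not reflexive and $f$ is Fréchet differentiable at $x_0$.*

*Then*

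(i) *$f$ has no local inversion at $x_0$, continuous or otherwise;*

(ii) *if $f$ has a strong maximum at $x_0$, there are $a\in X^*\setminus\{0\}$ and $b\in\mathbb R$ such that the programme with the single constraint $\langle a,x\rangle\ge b$ has finite primal and dual values and a positive gap.*

**PROOF.** For (i), suppose that a local inversion exists. Then $\varphi$ is convex, lower semicontinuous and finite near $F'(x_0)$, and is therefore continuous there. Taking $r$ small in (4), we may assume that $F$ is normalised, that $\varphi$ is bounded on $3B^*$, and that the supremum (1) is attained throughout $3B^*$.

For (ii), the change (4) merely translates and rescales the programmes, since $F'(x_0)=0$. After this change, $m_\kappa=\inf_{\|x\|=\kappa}F(x)$ is positive for every $\kappa>0$. By convexity $F(x)\ge m_\kappa\|x\|/\kappa$ for $\|x\|\ge\kappa$. So $\varphi(p)\le\kappa\|p\|$ whenever $\|p\|\le m_\kappa/\kappa$, that is,

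$$\varphi(p)=o(\|p\|)\quad\text{as }p\to0. \tag{13}$$

Here too we may assume that $\varphi$ is bounded on $3B^*$.

In either situation there are $\theta>0$ and $n_1$ with the following property: for every $\varepsilon>0$ there is an $n$ such that

$$\operatorname{wk}\big(A(n_1,\theta/2)\cap A(n,\varepsilon)\big)>\theta. \tag{14}$$

In case (A), use (I) to choose $\theta$ so that $B$ is not a countable union of sets with $\operatorname{wk}\le\theta$. Since the sets (5) cover $B$, some $A(n_1,\theta/2)$ is not such a union either, and a second use of (5) gives (14). In case (B), $A(n,\varepsilon)=B$ for large $n$, while $\operatorname{wk}(B)=1$ by Goldstine's theorem and Riesz's lemma. So $\theta=\frac12$ will serve.

Given $\tau\in(0,\frac12)$, apply Lemma 2 to the set in (14), with $\varepsilon=\tau\theta/2$ and $t=1/n$. We obtain $a\in2B^*$ such that

$$\lambda a\notin F'(X)\qquad(\tau\le\lambda\le1). \tag{15}$$

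This is the contradiction which proves (i).

For (ii), use in (1) the points $x/n_1$, with $x$ in the same set. They give

$$\varphi(a)\ge c_1:=\theta/(2n_1),$$

and in particular $a\ne0$. Since $c_1$ does not depend on $\tau$, (13) allows us to choose $\tau$ beforehand so that $\varphi(p)\le c_1\|p\|/8$ for $\|p\|\le4\tau$. Then $\varphi(2\tau a)\le c_1\tau/2$, and

$$\frac{\varphi(2\tau a)-\varphi(\tau a)}{\tau}\le\frac{c_1}2,\qquad\frac{\varphi(a)-\varphi(2\tau a)}{1-2\tau}>\frac{3c_1}4.$$

Take $b=2c_1/3$. The convex function $k(\lambda)=\varphi(\lambda a)-\lambda b$ then satisfies

$$k(2\tau)<\min\{k(\tau),k(1)\}. \tag{16}$$

The primal problem is feasible, and each feasible $x$ has

$$f(x)\le f(x)+2\tau(\langle a,x\rangle-b)\le k(2\tau).$$

The dual problem has the feasible point $(0,0)$. Any dual feasible point $(x,\lambda)$ has $F'(x)=\lambda a$ and value $k(\lambda)$. By (15), $\lambda\notin[\tau,1]$. Convexity and (16) show that $k(\lambda)\ge\min\{k(\tau),k(1)\}$. Both values are therefore finite, and the gap is positive. ∎

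Differentiability has been used only at $x_0$. The theorem therefore holds also for continuous concave functions which are differentiable at that one point, if subgradients replace derivatives elsewhere. In this form case (A) applies, for example, to $L_\infty[0,1]$.

**THEOREM 3.** *If some objective on $X$ has a uniformly continuous local inversion, then $X$ is a subspace of a Hilbert generated space.*

**PROOF.** By (4) we may assume that $F$ is normalised and that $\sigma$ is uniformly continuous on $B^*$. Then $\|\sigma\|\le M$ on $B^*$ for some $M>0$. Put $L_\varepsilon=\{x\in B:F(x)\le\varepsilon\}$. It suffices to prove that

$$\operatorname{swk}(L_\varepsilon)\le5\varepsilon\qquad(\varepsilon>0). \tag{17}$$

Indeed $A(n,\varepsilon)\subset nL_{\varepsilon/n}$, so the sets (5) then have $\operatorname{swk}\le5\varepsilon$, and (II) applies.

Choose a positive integer $l$ such that $\|\sigma(p)-\sigma(q)\|\le\varepsilon$ whenever $p,q\in B^*$ and $\|p-q\|\le1/l$. Choose an integer $J\ge2M/\varepsilon$, and put $N=2J^l$.

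Suppose that (17) fails. Lemma 1, applied in $X^{\mathcal U}$ with $\theta=5\varepsilon$, gives vectors $\hat x_n=(x_{n,i})_i$ with $x_{n,i}\in L_\varepsilon$, and functionals $\hat v_m$. By (6), $\hat x_1,\dots,\hat x_N$ are linearly independent. On their span define linear maps by $T_i\hat x_n=x_{n,i}$.

Since this span is finite dimensional, for each $\eta\in(0,1)$ there is an $i$ such that $\|T_iy\|\ge(1-\eta)\|y\|$ for all $y$. Extend the functionals $(1-\eta)\hat v_mT_i^{-1}$ by the Hahn–Banach theorem. For small $\eta$ we obtain $x_1,\dots,x_N\in L_\varepsilon$ and $v_1,\dots,v_N\in B^*$ satisfying (6) with $\theta=5\varepsilon$.

Start with $p_0=0$ and $I_0=\{1,\dots,N\}$, and divide $[-M,M]$ into $J$ equal intervals. For $j=1,\dots,l$ choose $I_j\subset I_{j-1}$, with $|I_j|\ge|I_{j-1}|/J$, such that the numbers $\langle v_m,\sigma(p_{j-1})\rangle$, $m\in I_j$, lie in one interval. Put

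$$p_j=p_{j-1}+\frac{v_{\min I_j}-v_{\max I_j}}{2l}.$$

Then $\|p_j-p_{j-1}\|\le1/l$, so $p_j\in B^*$. By (2),

$$\varphi(p_j)-\varphi(p_{j-1})\le\langle p_j-p_{j-1},\sigma(p_{j-1})\rangle+\frac\varepsilon l\le\frac{3\varepsilon}{2l}.$$

Hence $\varphi(p_l)\le3\varepsilon/2$.

Since $|I_l|\ge2$, the index $n=\min I_l$ satisfies $\min I_j\le n<\max I_j$ for every $j$. By (6), $\langle p_l,x_n\rangle>5\varepsilon/2$. This contradicts

$$\langle p_l,x_n\rangle\le\varphi(p_l)+F(x_n)\le5\varepsilon/2.\qquad\blacksquare$$

## 5. Construction of objectives

It will now be shown that there are no further obstructions.

**THEOREM 4.** *Let $X$ be a subspace of a WCG space. There is a Lipschitz objective $f$ on $X$ such that*

(i) *$F'(X)=B^*$, and $F'$ has a continuous right inverse $\sigma:B^*\to X$ with $\sigma(0)=0$;*

(ii) *$f$ has a strong maximum at $0$;*

(iii) *for every continuous affine $g$, the value of (3) equals the Lagrangian value $\inf_{z^*\ge0}\sup_x\Phi(x,z^*)$. In particular no constraint $\langle a,x\rangle\ge b$ with $a\neq0$ produces a gap.*

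*If $X$ is a subspace of a Hilbert generated space, $f$ can be chosen so that $\sigma$ is Lipschitz.*

**PROOF.** Take $\Gamma$ from (III), and enumerate the pairs $(\Gamma_n^{1/j},2/j)$ as $(\Delta_i,\varepsilon_i)$, $i\ge1$. For $k\ge1$ and $p\in X^*$ define

$$h_{ik}(p)=\sup\sum_{\gamma\in\Delta_i}\left(c_\gamma\langle p,\gamma\rangle-\varepsilon_i|c_\gamma|-\tfrac12c_\gamma^2\right), \tag{18}$$

the supremum being over finitely supported real families with $\sum|c_\gamma|\le k$. This function is even, convex, non-negative, $k$-Lipschitz and weak* lower semicontinuous, and it vanishes at $0$.

Let $p\in B^*$. The set $N=\{\gamma\in\Delta_i:|\langle p,\gamma\rangle|>\varepsilon_i/2\}$ is finite. At points within distance $\varepsilon_i/2$ of $p$, a term of (18) with $\gamma\notin N$ is negative unless $c_\gamma=0$. So near $p$ we are maximising a jointly continuous function, strictly concave in $c$, over a fixed compact convex subset of $\mathbb R^N$. The maximiser $c(p)$ is therefore unique and depends continuously on $p$. Thus

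$$\sigma_{ik}(p)=\sum_\gamma c_\gamma(p)\gamma$$

is a continuous map of $B^*$ into $kB$, vanishing at $0$, and

$$h_{ik}(q)\ge h_{ik}(p)+\langle q-p,\sigma_{ik}(p)\rangle\qquad(q\in X^*). \tag{19}$$

As soon as $k\ge\sum_{\gamma\in\Delta_i}(|\langle p,\gamma\rangle|-\varepsilon_i)^+$, the terms of (18) can be maximised separately. In that case

$$c_\gamma(p)=\operatorname{sign}\langle p,\gamma\rangle\,(|\langle p,\gamma\rangle|-\varepsilon_i)^+,\qquad h_{ik}(p)=\tfrac12\sum_{\gamma\in\Delta_i}c_\gamma(p)^2. \tag{20}$$

Define, by absolutely convergent series,

$$\chi=\sum_{i,k}\frac{h_{ik}}{2^{i+k}k},\qquad\sigma=\sum_{i,k}\frac{\sigma_{ik}}{2^{i+k}k}. \tag{21}$$

Then $\chi$ is even, convex, $1$-Lipschitz and weak* lower semicontinuous, with $\chi\ge0=\chi(0)$. The map $\sigma$ is continuous on $B^*$ by uniform convergence. By (19), $\sigma(p)$ is a subgradient of $\chi$ at $p$.

Moreover $\chi$ is strictly convex on $B^*$. Given distinct $p,q\in B^*$, choose $\gamma\in\Gamma$ with $\langle p,\gamma\rangle\ne\langle q,\gamma\rangle$. Choose $i$ such that $\gamma\in\Delta_i$ and

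$$\varepsilon_i<\max\{|\langle p,\gamma\rangle|,|\langle q,\gamma\rangle|\}.$$

For large $k$, (20) holds at $p$, $q$ and their midpoint. The convex function $s\mapsto((|s|-\varepsilon_i)^+)^2$ is not affine between $\langle p,\gamma\rangle$ and $\langle q,\gamma\rangle$. Hence the midpoint inequality is strict for $h_{ik}$, and so for $\chi$.

Now put $f=-F$, where

$$F(x)=\max_{p\in B^*}\{\langle p,x\rangle-\chi(p)\}. \tag{22}$$

This $F$ is convex and $1$-Lipschitz. By the Fenchel–Moreau theorem its conjugate $\varphi$ equals $\chi$ on $B^*$ and is infinite elsewhere. The subgradients of $F$ at $x$ are therefore the maximisers in (22). There is only one, by strict convexity, so $F$ is Gâteaux differentiable. For $x=\sigma(p)$ the maximiser is $p$. This proves (i).

We have $F\ge0=F(0)$. For $0<s\le1$ let $\omega(s)=\sup_{\|p\|\le s}\|\sigma(p)\|$. Since $\chi(p)\le\langle p,\sigma(p)\rangle$, (22) gives

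$$F(x)\ge s\|x\|-s\omega(s).$$

As $\omega(s)\to0$ with $s$, it follows that $F(x_n)\to0$ implies $x_n\to0$. This proves (ii).

If $g(x)=Tx-b$, then $\sup_x\Phi(x,z^*)$ is finite precisely when $T^*z^*\in B^*$, and it is then attained at $\sigma(T^*z^*)$. So (3) has the Lagrangian value. A single constraint with $a\ne0$ satisfies Slater's condition, under which the Lagrangian and primal values agree. This proves (iii).

Finally let $X$ be a subspace of a Hilbert generated space. By (III) we may arrange that, for each $p\in B^*$, at most $n_i$ elements of $\Delta_i$ have $|\langle p,\gamma\rangle|>\varepsilon_i$, where $n_i\geq 1$ depends only on $i$. Then (20) holds throughout $B^*$ for $k=n_i$. At most $2n_i$ coefficients are involved at two given points, and each is $1$-Lipschitz. Hence

$$\|\sigma_{in_i}(p)-\sigma_{in_i}(q)\|\le2n_i\|p-q\|.$$

In place of (21) use $\chi=\sum_i2^{-i}n_i^{-1}h_{in_i}$ and $\sigma=\sum_i2^{-i}n_i^{-1}\sigma_{in_i}$. The preceding argument applies, and $\sigma$ is $2$-Lipschitz. ∎

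The results may now be collected.

**THEOREM 5.** *The following are equivalent:*

(a) *$X$ is a subspace of a WCG space;*

(b) *some objective on $X$ has a local inversion at some point;*

(c) *some objective on $X$ has a continuous local inversion at some point;*

(d) *some objective on $X$ with a strong maximum has zero gap under every single constraint $\langle a,x\rangle\ge b$, $a\ne0$;*

(e) *$X$ has an equivalent norm, Gâteaux differentiable away from $0$, whose norm-attaining functionals have non-empty interior in $X^*$.*

*If Fréchet differentiability is required, each of* (b)–(e) *is equivalent to reflexivity. If instead the inversion in* (c) *is required to be uniformly continuous, or Lipschitz, then* (c) *holds if and only if $X$ is a subspace of a Hilbert generated space.*

**PROOF.** Theorems 2 and 4 give the equivalence of (a)–(d), and Theorems 3 and 4 give the last assertion. For a Gâteaux differentiable norm, the derivative of $\frac12\|x\|^2$ has the norm-attaining functionals as its range. Hence (e) implies (b).

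Assume (a), and write $X=X_0\oplus\mathbb R$. Construct $\chi$ and $\sigma$ for $X_0$ as in (21), and put

$$W=\{(p,t)\in X_0^*\times\mathbb R:\ |t|+\chi(p)+(2\|p\|-1)^+\le1\}.$$

This is a bounded, symmetric, weak* closed convex neighbourhood of $0$. It is therefore the dual ball of an equivalent norm on $X$.

At the midpoint of two distinct boundary points of $W$, the defining expression is less than $1$. If the first components differ, this follows from the strict convexity of $\chi$, since $\|p\|\le1$ on $W$. If they agree, the second components are opposite and non-zero. Thus the dual norm is strictly convex, and the norm on $X$ is Gâteaux differentiable away from $0$.

Let $(p,t)$ be a boundary point with $\|p\|<\frac12$ and $t>0$, so that $t=1-\chi(p)$. For every $(q,s)\in W$,

$$\langle q,\sigma(p)\rangle+s\le\langle q,\sigma(p)\rangle+1-\chi(q)\le\langle p,\sigma(p)\rangle+t.$$

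Hence $(p,t)$ attains its norm at a multiple of $(\sigma(p),1)$. These boundary points form a non-empty relatively open subset of the dual sphere, and their positive multiples form an open set. This proves (e).

With Fréchet differentiability, each of (b)–(e) implies reflexivity by case (B) of Theorem 2. Conversely a reflexive space has an equivalent norm which, together with its dual norm, is Fréchet differentiable away from $0$ ([11], Chapter VII). The derivative of $F=\frac12\|\cdot\|^2$ is then a homeomorphism onto $X^*$. This gives (b), (c) and (e), and (d) follows as in Theorem 4(iii). ∎

Known spaces show that the restrictions are effective. The space of Johnson and Lindenstrauss [12] has a Fréchet differentiable norm but is not a subspace of a WCG space. It therefore carries objectives with strong maxima, and every one of them has a gap under some linear constraint. The reflexive space of Kutzarova and Troyanski [13] has no equivalent uniformly Gâteaux differentiable norm, and so is not a subspace of a Hilbert generated space (see [7]). On that space continuous local inversions exist, but no objective has a uniformly continuous one.
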